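# ASYMPTOTICS WITH UNRESTRICTED DIMENSION FOR ROBUST REGRESSION WITH FIXED DESIGNS AND SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

We study regression M-estimates for fixed designs with any number $p\le n$ of parameters. The score is odd, bounded and Lipschitz, with a positive derivative that decays at most polynomially. The errors are symmetric and satisfy a Poincaré inequality. For every design, every contrast of the M-estimate then has the least-squares rate. For smooth scores the classical expansion holds as soon as the maximal leverage tends to zero. If the leverages do not vanish, Huber's condition for normality of a least-squares contrast does not make the M-estimate asymptotically normal. We repair this by replacing the minimum of the profile criterion by the midpoint of a long horizontal chord. For errors with finite Fisher information this estimate is asymptotically normal under Huber's condition, with no further assumption on design or dimension. If the contrast has a linear unbiased estimate with evenly spread weights and $\limsup p/n<1$, a bootstrap estimates its distribution consistently.

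*Key words and phrases.* M-estimators, linear model, dimension asymptotics, asymptotic normality, profile criterion, Poincaré inequality, bootstrap.

## 1. Introduction.

The basic theory of least squares does not refer to the number of parameters. The variance of a contrast is known for every design, and asymptotic normality depends only on the weights which that contrast gives to the observations. The theory of robust regression has needed either a slowly growing dimension or a design that resembles a random matrix. This leaves out sparse layouts with many fixed effects and designs with leverage points. In this article we ask how much of the least-squares theory holds for a bounded score if neither assumption is made.

For each $n$ let

$$Y_i=X_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with i.i.d. errors of law $F$. The $n\times p$ matrix $X$ with rows $X_i'$ is nonrandom and has rank $p\le n$. It may depend on $n$ in any way. Write $H$ for the hat matrix, $h_i$ for its diagonal elements and $\kappa=\max h_i$. For a convex function $\rho$ with derivative $\psi$, an M-estimate $\hat\beta$ minimizes

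$$\sum\rho(Y_i-X_i'b).\tag{1.2}$$

We consider a contrast $\theta=\alpha'\beta$, normalized by $\alpha'(X'X)^{-1}\alpha=1$, and put $\hat\theta=\alpha'\hat\beta$. The least-squares estimate of $\theta$ is $u'Y$, where

$$u=X(X'X)^{-1}\alpha,\qquad\|u\|=1.\tag{1.3}$$

Huber (1973) showed that for centered errors with finite variance $u'Y$ is asymptotically normal if

$$\|u\|_\infty=\max|u_i|\to0,\tag{1.4}$$

and that (1.4) is necessary unless $F$ is normal.

For M-estimates he needed $\kappa p^2\to0$. This was weakened by Yohai and Maronna (1979) and, for special designs, by Portnoy (1985). Mammen (1989) obtained a stochastic expansion, normality around a bias and consistency of the bootstrap for all designs with

$$\kappa n^{1/3}(\log n)^{2/3}\to0.\tag{1.5}$$

This forces $p=o(n^{2/3})$. He expected that the power of $n$ could be lowered when the bias is small. Huber (1981, Section 7.4) had suggested that $\kappa\to0$ might suffice under symmetry.

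For $p$ proportional to $n$, most results concern random designs [El Karoui, Bean, Bickel, Lim and Yu (2013), Donoho and Montanari (2016), Bellec, Shen and Zhang (2022), Louart (2026)]. The closest work on fixed designs is Lei, Bickel and El Karoui (2018). They require $\psi'$ to be bounded below, which excludes bounded scores. Their design conditions involve leave-one-predictor-out fits and are verified for realizations of random matrices. Lei and Bickel (2021) note that no consistent variance estimate is known in that setting, except for special random designs. The usual bootstraps fail there [El Karoui and Purdom (2018)]. Permutation tests can be valid for arbitrary designs [Lei and Bickel (2021), Wen, Wang and Wang (2022)], but they do not give the distribution of an estimate.

Our main results assume symmetric errors with a Poincaré inequality, and a bounded Lipschitz score whose derivative is positive and decays at most polynomially. We first show that all moments of $\hat\theta-\theta$ are bounded uniformly over $n$, $p$, designs and contrasts (Theorem 1). If $\psi'$ is Lipschitz, the remainder of the classical expansion has mean square $O(\kappa)$ (Theorem 2). For this class of scores and errors, (1.5) can therefore be replaced by $\kappa\to0$.

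The analogue of Huber's theorem is nevertheless false for $\hat\theta$. We give an example with normal errors in which (1.4) holds and the limit is not normal. The theorem becomes true if the estimate is read off the same criterion in a different way. Let

$$L(t)=\min\Big\{\sum\rho(Y_i-X_i'b):\ \alpha'b=t\Big\}\tag{1.6}$$

be the profile criterion, which is minimized by $\hat\theta$. For $a>0$ define the *chord estimate* $\tilde\theta$ by

$$L(\tilde\theta-a)=L(\tilde\theta+a).\tag{1.7}$$

Suppose that $F$ also has finite Fisher information, that $a\to\infty$ and that $a\|u\|_\infty=O(1)$. Then $\tilde\theta-\theta$ is asymptotically normal with mean zero and bounded variance (Theorem 3). Such a choice of $a$ is possible exactly when (1.4) holds.

The same argument shows that the M-estimate itself is asymptotically normal, around a possible bias, whenever $L$ is asymptotically a nondegenerate parabola. This result allows asymmetric errors and Huber's score (Theorem 4). For contrasts with evenly spread weights we bootstrap $\tilde\theta$ when $\limsup p/n<1$ (Theorem 5). For these contrasts, normality also holds with a positive density and a finite variance in place of the Poincaré inequality (Theorem 6).

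We leave open the estimation of the variance when the weights are not evenly spread and the leverages do not vanish. We also do not know whether Theorems 1–3 extend to errors with polynomial tails.

## 2. Results.

We use the following conditions. The function $\psi$ and the law $F$ do not depend on $n$.

(2.1) $\psi$ is odd, nondecreasing and not identically zero, with $|\psi|\le K$ and Lipschitz constant $K$. We put $\rho(x)=\int_0^x\psi$.

(2.2) $\psi$ is continuously differentiable, and $\psi'(x)\ge c_0(1+|x|)^{-m}$ for some $c_0>0$ and $m<\infty$.

(2.3) $\operatorname{Var}g(\varepsilon_1)\le C_F\,Eg'(\varepsilon_1)^2$ for all continuously differentiable $g$ (Poincaré inequality).

(2.4) $F$ has an absolutely continuous density $f$ with finite Fisher information $I(F)$.

The scores $x/\sqrt{1+x^2}$, $\arctan x$ and $x/(1+|x|)$ satisfy (2.1) and (2.2). Every score satisfying (2.1) is a uniform limit of scores satisfying both. Condition (2.3) holds for all log-concave laws [Bobkov (1999)], and it is preserved if the density is multiplied by a factor bounded above and below. Thus the normal, logistic, Laplace and scale-contaminated normal laws satisfy (2.3) and (2.4).

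**THEOREM 1.** *Assume (2.1)–(2.3) and that $F$ is symmetric. For every $q\ge1$ there is a constant $C_q$, depending only on $q$, $\psi$ and $C_F$, such that for all $n$, all designs and all contrasts*

$$E|\hat\theta-\theta|^q\le C_q.\tag{2.5}$$

Symmetry cannot be omitted, because the bias found by Mammen (1989) may diverge. Nor can (2.2) simply be omitted. Take Huber's score, normal errors and a one-way layout with $N$ groups of size two. A positive fraction of the group effects then have a whole interval of M-estimates. The M-estimates of their normalized sum fill an interval whose length is of order $\sqrt N$.

**THEOREM 2.** *Under the assumptions of Theorem 1 let $\psi'$ be Lipschitz, and put $d=E\psi'(\varepsilon_1)$. Then*

$$E\Big(\hat\theta-\theta-\frac1d\sum u_i\psi(\varepsilon_i)\Big)^2\le C\sum u_i^2h_i\le C\kappa,\tag{2.6}$$

*where $C$ depends only on $\psi$ and $F$. If $\sum u_i^2h_i\to0$, then $\hat\theta-\theta$ converges in law to $N(0,E\psi^2(\varepsilon_1)/d^2)$.*

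Since $\sum u_i^2h_i\le p\|u\|_\infty^2$, the condition $p/n\to0$ suffices for contrasts with $\|u\|_\infty=O(n^{-1/2})$. Without any condition on the leverages, normality can fail.

**EXAMPLE.** Let $\psi(x)=x/\sqrt{1+x^2}$, $F=N(0,1)$ and $n=4N+1$, with parameters $\theta,\gamma,\gamma_1,\dots,\gamma_N$. Take $2N$ observations with mean $(\theta+\gamma)/\sqrt{4N}$, then $N$ pairs with means $\gamma_j\pm(\theta-\gamma)/\sqrt{4N}$, and one observation with mean $\gamma$. Then $\|u\|_\infty=(n-1)^{-1/2}$, but $\hat\theta-\theta$ has a nonnormal limit.

Least squares gives weight zero to the last observation. The M-estimate weights the two large parts of the sample differently, and so the last observation becomes influential. The chord estimate is not affected in this way. We state the result under a condition which is somewhat weaker than (1.4).

(2.7) There are vectors $w$ with $X'w=\alpha$, $\|w\|=O(1)$ and $\|w\|_\infty\to0$. The half-length $a=a_n$ satisfies $a\to\infty$ and $a\|w\|_\infty=O(1)$.

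In other words, some linear unbiased estimate $w'Y$ has the least-squares rate and negligible weights. Under (1.4) one takes $w=u$.

**THEOREM 3.** *Assume (2.1)–(2.4), (2.7) and that $F$ is symmetric. Then there are constants $\sigma_n$, bounded away from $0$ and $\infty$, such that*

$$(\tilde\theta-\theta)/\sigma_n\to N(0,1)\quad\text{in law}.\tag{2.8}$$

The function $L$ is convex and tends to infinity in both directions, so (1.7) has a solution. It is unique if $\psi$ is strictly increasing, and it can be found by bisection with ordinary M-fits. Equation (1.7) is in the spirit of Huber's (1968) interval estimates of location. Difference quotients of profile criteria have been used as numerical derivatives by Murphy and van der Vaart (2000) and by Deng, Wang, Gu, Wang and Zeng (2025). Here their purpose is different. For every design, the derivative of $(L(t-a)-L(t+a))/2a$ with respect to any one observation is at most $K/a$ in absolute value.

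The next theorem returns to the M-estimate. Its hypothesis concerns only the shape of the observed function $L$.

**THEOREM 4.** *Assume (2.1), (2.3) and (2.4). Suppose that there are random variables $\hat b_n>0$ with $1/\hat b_n=O_P(1)$ such that for every fixed $t$*

$$L(\hat\theta+t)-L(\hat\theta)=\hat b_nt^2/2+o_P(1).\tag{2.9}$$

*Then $(\hat\theta-\theta-\mu_n)/\sigma_n\to N(0,1)$ in law for constants $\mu_n$ and $\sigma_n$, with $\sigma_n$ bounded away from $0$ and $\infty$. For symmetric $F$ one can take $\mu_n=0$. Moreover, $\tilde\theta-\hat\theta=o_P(1)$ for some sequence $a\to\infty$.*

*Condition (2.9) holds with $\hat b_n=d$ under (2.4), the assumptions of Theorem 2 and $\sum u_i^2h_i\to0$.*

So a slowly growing chord loses no efficiency in the classical situation. In general $\sigma_n$ depends on $F$ and on the whole design. We estimate it for contrasts with evenly spread weights, in the following sense.

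(2.10) There are vectors $w$ with $X'w=\alpha$ and $\|w\|_\infty=O(n^{-1/2})$, and $a=\delta\sqrt n$ for a fixed $\delta>0$.

This implies (2.7). The smallest possible $\|w\|_\infty$ is the value of a linear program in the design. For instance, let $\theta$ be the normalized coefficient of a regressor whose entries are drawn i.i.d. with a bounded density and a finite variance. If $\limsup p/n<1$, then (2.10) holds with probability tending to one, whatever the other, fixed, regressors are.

Given a symmetric estimate $\hat F$ of $F$, draw i.i.d. errors $\varepsilon_i^*$ from $\hat F$. Let $\tilde\theta^*$ be the chord estimate computed from $Y_i^*=X_i'\hat\beta+\varepsilon_i^*$. Write $d_2$ for the Mallows distance.

**THEOREM 5.** *Make the assumptions of Theorem 3. If $\sqrt n\,d_2(\hat F,F)/a\to0$ in probability, then*

$$\sup_x\big|P^*(\tilde\theta^*-\hat\theta\le x)-P(\tilde\theta-\theta\le x)\big|\to0\quad\text{in probability}.\tag{2.11}$$

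*If $\limsup p/n<1$, there is a symmetric estimate $\hat F$, computed from the least-squares residuals, with $d_2(\hat F,F)\to0$ in probability. With this estimate, (2.11) holds under (2.10).*

The proof extends the Mallows bounds of Bickel and Freedman (1981, 1983) to a nonlinear statistic. Resampling from a deconvolved residual distribution was proposed by El Karoui and Purdom (2018) for random designs. Our $\hat F$ corrects the residual moments, as Anscombe (1961) did for skewness and kurtosis.

The last theorem covers heavier tails, such as Student laws with more than two degrees of freedom.

**THEOREM 6.** *Assume (2.1), (2.4) and (2.10). Let $\psi$ be strictly increasing, and let $F$ be symmetric with finite variance and $f>0$ on $\mathbb R$. Then the conclusion of Theorem 3 holds. Also (2.11) holds for every symmetric $\hat F$ with $d_2(\hat F,F)\to0$ in probability.*

Asymmetric errors can be reduced to symmetric ones by taking differences within disjoint pairs of observations. The differences inherit (2.3) and (2.4). The theorems then apply to the differenced design and to the contrasts that remain estimable, possibly at a cost in efficiency.

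## 3. Proofs.

The letters $c$, $C$ and $C_q$ denote positive constants that do not depend on $n$ or on the design.

We use two standard consequences of (2.3) [see Ledoux (2001)]. First, $F$ has a finite exponential moment. Second, $\operatorname{Var}g(\varepsilon)\le C_FE\|\nabla g(\varepsilon)\|^2$ for continuously differentiable $g$ on $\mathbb R^n$. By smoothing, a function with Lipschitz constant $\eta$ has variance at most $C_F\eta^2$.

Let $g$ have polynomial growth and $Eg=0$. Applying the inequality to $g^{q/2}$ and using Hölder's inequality gives

$$Eg^q\le(Eg^{q/2})^2+C_F(q/2)^2(Eg^q)^{1-2/q}(E\|\nabla g\|^q)^{2/q}.$$

Induction over $q=2,4,8,\dots$ yields, for these $q$,

$$E|g(\varepsilon)-Eg(\varepsilon)|^q\le C_qE\|\nabla g(\varepsilon)\|^q.\tag{3.1}$$

For a subspace $U$ of $\mathbb R^n$ put

$$\Phi(x)=\min_{v\in U}\sum\rho(x_i-v_i).$$

Let $r(x)=x-v$ be the residual vector at a minimizer, and let $s(x)$ have coordinates $\psi(r_i(x))$. Put $\psi_\infty=\sup\psi$.

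**LEMMA 1.** *Assume (2.1). Then $\Phi$ is even, convex and continuously differentiable, $\nabla\Phi=s\perp U$, and*

$$\|s(x)-s(y)\|^2\le K\,(s(x)-s(y))'(x-y).\tag{3.2}$$

*In particular $s$ is $K$-Lipschitz and $\|s\|_\infty\le K$.*

PROOF. The normal equations give $s\perp U$. So $x-y$ may be replaced by $r(x)-r(y)$ in (3.2), and then the inequality holds term by term. It also shows that $s(x)$ does not depend on the choice of the minimizer. Convexity of $\rho$ gives

$$\Phi(y)-\Phi(x)\ge s(x)'(r(y)-r(x))=s(x)'(y-x).$$

Thus $\Phi$ is convex with the continuous subgradient $s$. It is even because $\rho$ is. □

PROOF OF THEOREM 1. The difficulty with a bounded score is that residuals might be pushed into the region where $\psi'$ is nearly zero. The next lemma excludes this for every design. It compares the mean of a difference of two minima with its fluctuations, a device familiar from disordered systems [Aizenman and Wehr (1990)].

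**LEMMA 2.** *Assume (2.1) and (2.3). Let $b\in\mathbb R^n$ and $i$ satisfy $|Es_i(\varepsilon+b)|\le\psi_\infty/2$. Then $E|r_i(\varepsilon+b)|^q\le C_q$ for all $q$, with $C_q$ independent of $U$, $b$ and $i$.*

PROOF. Let $e_i$ be the $i$th unit vector. For $M>0$ put $G(x)=\Phi(x)-\Phi(x-Me_i)$. By (3.2),

$$\|\nabla G(x)\|^2\le KM\,\big(s_i(x)-s_i(x-Me_i)\big)\le2K^2M.$$

By convexity $G(x)\le Ms_i(x)$, so that $EG(\varepsilon+b)\le M\psi_\infty/2$.

Suppose $r_i(x)\ge M$. Using the minimizer for $x$ as a trial vector for $x-Me_i$, we get

$$G(x)\ge\rho(r_i)-\rho(r_i-M)\ge\rho(M)\ge3M\psi_\infty/4,$$

where the last step holds for all $M$ above a constant depending on $\psi$. For such $M$, (3.1) and Markov's inequality give

$$P\big(r_i(\varepsilon+b)\ge M\big)\le P\big(G-EG\ge M\psi_\infty/4\big)\le C_qM^{-q/2}.$$

The lower tail is treated with $-e_i$. Since $q$ can be arbitrarily large, the lemma follows. □

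Now let $U$ be the column space of $X$. Put $v(\varepsilon)=\varepsilon-r(\varepsilon)=X(\hat\beta-\beta)$, so that $\hat\theta-\theta=u'v$. The maps $v$ and $s$ are odd and grow at most linearly. Hence $Ev=Es=0$. Let $D$ be the diagonal matrix with entries $D_i=\psi'(r_i(\varepsilon))$. Lemma 2 with $b=0$ and (2.2) give

$$ED_i^{-q}\le C_q\quad\text{for all }i\text{ and }q.\tag{3.3}$$

By the implicit function theorem $v$ has the continuous Jacobian $J=X(X'DX)^{-1}X'D$. We have $J'=D^{1/2}\Pi D^{-1/2}$, where $\Pi=D^{1/2}X(X'DX)^{-1}X'D^{1/2}$ is an orthogonal projection. Therefore

$$\|J'y\|^2\le K\sum y_i^2/D_i\quad\text{for all }y\in\mathbb R^n.\tag{3.4}$$

The gradient of $u'v$ is $J'u$. By (3.1), (3.4), Jensen's inequality and (3.3),

$$E|u'v|^q\le C_qE\Big(\sum u_i^2/D_i\Big)^{q/2}\le C_q\sum u_i^2ED_i^{-q/2}\le C_q.$$

This proves (2.5) for powers of two, and hence for all $q$. □

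PROOF OF THEOREM 2. Put $R=d\,u'v-\sum u_i\psi(\varepsilon_i)$, which has mean zero. Let $D^0$ be diagonal with entries $\psi'(\varepsilon_i)$. Since $J'Du=Du$ and $J'=J'H$,

$$\nabla R=(D-D^0)u-J'(D-D^0)u-J'y,\qquad y=H(D^0-dI)u.\tag{3.5}$$

We have $v_i=(He_i)'v$ and $\|He_i\|^2=h_i$. So Theorem 1 gives

$$\big(E(D_i-D_i^0)^4\big)^{1/2}\le C(Ev_i^4)^{1/2}\le Ch_i.$$

The coordinate $y_i=\sum_jH_{ij}u_j(\psi'(\varepsilon_j)-d)$ is a weighted sum of independent, bounded, centered variables. Thus

$$\sum_i(Ey_i^4)^{1/2}\le C\sum_{i,j}H_{ij}^2u_j^2=C\sum_ju_j^2h_j.$$

By (3.3), (3.4) and the Cauchy–Schwarz inequality, each of the three terms in (3.5) has expected squared norm at most $C\sum u_i^2h_i$. The Poincaré inequality gives (2.6).

Finally $u_i^2\le h_i$. So $\sum u_i^2h_i\to0$ implies $\sum u_i^4\to0$, and Lyapunov's theorem applies to the linear term. □

PROOF FOR THE EXAMPLE. The column belonging to $\theta$ has norm one and is orthogonal to all other columns. So it equals $u$. Let the true parameters be zero.

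After minimization over $\gamma_j$, the $j$th pair contributes $2\rho(\xi_j-(\theta-\gamma)/\sqrt{4N})$, where $\xi_j\sim N(0,1/2)$ is half the difference of its errors. Up to a term free of $(\theta,\gamma)$, the criterion therefore converges in finite-dimensional distributions to

$$\frac{d_1}4(\theta+\gamma-Z_1)^2+\frac{d_2}4(\theta-\gamma-Z_2)^2+\rho(Z_0-\gamma).$$

Here $Z_0,Z_1,Z_2$ are independent centered normal variables. Also $d_1=E\psi'(\varepsilon_1)<d_2=E\psi'(\xi_1)$, because $\psi'$ is strictly decreasing in $|x|$. By convexity the minimizers converge in law [see Pollard (1991)].

Put $Z=Z_0-(Z_1-Z_2)/2$ and $c_\pm=(d_1^{-1}\pm d_2^{-1})/2>0$. The normal equations show that the limit of $\hat\theta$ is

$$(Z_1+Z_2)/2+c_-\,g(Z),\qquad\text{where } g(z)=\psi(z-c_+g(z)).$$

The function $g$ is odd and increasing, with $g(\infty)=1$. Write $(Z_1+Z_2)/2=c_1Z+Z'$ with $Z'$ independent of $Z$. If the limit were normal, Cramér's decomposition theorem would make $c_1Z+c_-g(Z)$ a centered normal variable.

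For $c_1=0$ this variable is bounded and not constant. For $c_1\ne0$ its upper quantiles are $|c_1|z\pm c_-+o(1)$, where $z\to\infty$ is the corresponding quantile of $Z$. They are not proportional to $z$. Both cases give a contradiction. □

PROOF OF THEOREM 3. From now on $U$ is the nuisance space $W=\{Xb:\alpha'b=0\}$. Then $u\perp W$ and $L(\theta+t)=\Phi(\varepsilon-tu)$. Put

$$T(x)=\frac{\Phi(x+au)-\Phi(x-au)}{2a},\qquad B(x)=u'\nabla T(x).$$

By (1.7), $\tilde\theta-\theta$ is a zero of the nonincreasing function $t\mapsto T(\varepsilon-tu)$. Since $\nabla T(x)=(s(x+au)-s(x-au))/2a$, Lemma 1 gives

$$\|\nabla T\|\le K,\qquad\|\nabla T\|_\infty\le K/a,\qquad\|\nabla T(x)-\nabla T(y)\|\le(K/a)\|x-y\|.\tag{3.6}$$

In particular $B$ has Lipschitz constant $K/a$, and

$$|T(x-tu)-T(x)+tB(x)|\le Kt^2/2a.\tag{3.7}$$

1. STEP: NORMALITY OF $T(\varepsilon)$. The following lemma is a qualitative form of Chatterjee's (2009) second-order Poincaré inequality, which was also the tool of Lei, Bickel and El Karoui (2018). That inequality concerns smooth images of normal variables. We give a martingale proof that needs only (2.3).

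**LEMMA 3.** *Assume (2.3). Let $T=T_n$ be continuously differentiable functions satisfying (3.6), with $a\to\infty$. Then $\operatorname{Var}T(\varepsilon)\le C_FK^2$. Along every subsequence on which this variance has a limit $\tau^2$, $T(\varepsilon)-ET(\varepsilon)$ converges in law to $N(0,\tau^2)$.*

PROOF. The variance bound is the Poincaré inequality. Choose integers $k\to\infty$ with $k/a\to0$. Assign the indices $1,\dots,n$ independently and uniformly to $k$ blocks, and let $\nabla_j$ denote the gradient with respect to block $j$. For each $x$, the mean of $\sum_j\|\nabla_jT(x)\|^4$ over the assignment is at most

$$\sum_i(\partial_iT(x))^4+\|\nabla T(x)\|^4/k\le K^4(a^{-2}+k^{-1}).$$

So we can fix a partition with $\sum_jE\|\nabla_jT(\varepsilon)\|^4\le K^4(a^{-2}+k^{-1})$.

Let $T_j(x,y)$ be the conditional expectation of $T(\varepsilon)$ given the errors $x$ in the first $j-1$ blocks and the errors $y$ in block $j$. Let $\Delta_j$ be the corresponding martingale differences. By (3.1) in the variable $y$ and Jensen's inequality,

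$$\sum_jE\Delta_j^4\le C\sum_jE\|\nabla_jT(\varepsilon)\|^4\to0.$$

The conditional variance of $\Delta_j$ is $V_j(x)=\operatorname{Var}_yT_j(x,y)\le C_FK^2$. By (3.6), the gradient in $y$ of $T_j(x,y)-T_j(\bar x,y)$ has norm at most $(K/a)\|x-\bar x\|$. The Poincaré inequality in $y$ gives

$$|V_j(x)^{1/2}-V_j(\bar x)^{1/2}|\le C_F^{1/2}(K/a)\|x-\bar x\|.$$

So $V_j$ has Lipschitz constant $C/a$. By the Poincaré inequality in $x$, its standard deviation is at most $C/a$. Hence $\sum_jV_j$ has mean $\operatorname{Var}T(\varepsilon)$ and standard deviation at most $Ck/a\to0$.

Thus the conditional variances add up to $\tau^2+o_P(1)$, and Lyapunov's condition holds. The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1 and the remarks after it] completes the proof. □

2. STEP: THE SLOPE. Put $b_n=EB(\varepsilon)$ and

$$\phi(b)=E\Phi(\varepsilon+b)-E\Phi(\varepsilon),\qquad b\in\mathbb R^n.$$

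For symmetric $F$ the function $\phi$ is convex, even and nonnegative, with gradient $Es(\varepsilon+b)$. Therefore

$$b_n=u'\nabla\phi(au)/a\ge\phi(au)/a^2.\tag{3.8}$$

**LEMMA 4.** *Assume (2.1)–(2.3), that $F$ is symmetric and that $X'w=\alpha$. Then for all $a>0$*

$$\phi(au)\ge c\min\big(a^2/\|w\|^2,\ a/\|w\|_\infty\big).$$

PROOF. Note that $w\perp W$ and $w'u=1$. Let $0<\lambda\le\psi_\infty/(2\|w\|_\infty)$. Then

$$\Phi(x)-\lambda w'x=\sum\big(\rho(r_i(x))-\lambda w_ir_i(x)\big)\ge\psi_\infty\|r(x)\|_1/4-Cn.$$

So $\phi(b)-\lambda w'b$ is invariant under shifts in $W$ and tends to infinity with the distance of $b$ from $W$. Let $b$ be a minimizer. Then $Es(\varepsilon+b)=\lambda w$, while $Es(\varepsilon)=0$. Lemma 2 therefore applies to every coordinate of both $r=r(\varepsilon)$ and $\bar r=r(\varepsilon+b)$.

Put $\omega_i=c_0(1+|r_i|+|\bar r_i|)^{-m}$. Then $E\omega_i^{-1}\le C_1$ for a constant $C_1$. Since $\bar r-r\in b+W$, Taylor's formula and (2.2) give

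$$\Phi(\varepsilon+b)-\Phi(\varepsilon)-s(\varepsilon)'b\ge\tfrac12\sum\omega_i(\bar r_i-r_i)^2.$$

Also $w'b=w'(\bar r-r)$. By the Cauchy–Schwarz inequality,

$$(w'b)^2\le E\sum w_i^2/\omega_i\cdot E\sum\omega_i(\bar r_i-r_i)^2\le2C_1\|w\|^2\phi(b).$$

Because $b$ is a minimizer, it follows that

$$\phi(au)-\lambda a\ge\phi(b)-\lambda w'b\ge-C_1\lambda^2\|w\|^2/2.$$

Take for $\lambda$ the smaller of $a/(C_1\|w\|^2)$ and $\psi_\infty/(2\|w\|_\infty)$. Then $\phi(au)\ge\lambda a/2$. □

By (2.7), (3.8) and Lemma 4, $\liminf b_n>0$.

3. STEP: CONCLUSION. Integration by parts gives $b_n=-E\big[T(\varepsilon)\sum u_i(f'/f)(\varepsilon_i)\big]$. Hence

$$b_n^2\le I(F)\operatorname{Var}T(\varepsilon).\tag{3.9}$$

So $\sigma_n^2=\operatorname{Var}T(\varepsilon)/b_n^2$ is bounded away from $0$ and $\infty$.

The function $T$ is odd, so $ET(\varepsilon)=0$ and $T(\varepsilon)=O_P(1)$. The Poincaré inequality gives $B(\varepsilon)=b_n+o_P(1)$. For $\eta>0$ and $t=T(\varepsilon)/b_n\pm\eta$, (3.7) yields $T(\varepsilon-tu)=\mp\eta b_n+o_P(1)$. By monotonicity,

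$$\tilde\theta-\theta=T(\varepsilon)/b_n+o_P(1).\tag{3.10}$$

Lemma 3, applied along subsequences, gives (2.8). □

PROOF OF THEOREM 4. Put $\hat t=\hat\theta-\theta$ and $S(t)=T(\varepsilon-tu)$. For fixed $a$ and $t$, (2.9) gives

$$S(\hat t+t)=\frac{L(\hat\theta+t-a)-L(\hat\theta+t+a)}{2a}=-\hat b_nt+o_P(1).\tag{3.11}$$

By a diagonal argument there is a sequence $a\to\infty$ for which (3.11) holds at $t=0$ and $t=1$. Fix it. Then (3.7) shows that $B(\varepsilon-\hat tu)=\hat b_n+o_P(1)$, and that (3.11) holds uniformly for bounded $t$. Since $S$ is monotone, $\tilde\theta-\hat\theta=o_P(1)$.

For each $n$ the function $S$ is bounded, continuous and nonincreasing. It is positive far to the left and negative far to the right. So $ES(t)$ has a zero $\mu_n$, and for symmetric $F$ we take $\mu_n=0$. By the Poincaré inequality $S(\mu_n)=O_P(1)$.

On the event $|\hat t-\mu_n|>A$, (3.11) and monotonicity give $|S(\mu_n)|\ge A\hat b_n+o_P(1)$. Hence $\hat t-\mu_n=O_P(1)$. Since $B$ has Lipschitz constant $K/a$,

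$$\hat b_n=B(\varepsilon-\mu_nu)+o_P(1)=\bar b_n+o_P(1),\qquad\bar b_n=EB(\varepsilon-\mu_nu).$$

Thus $\liminf\bar b_n>0$, and (3.11) gives $\hat t-\mu_n=S(\mu_n)/\bar b_n+o_P(1)$. Lemma 3 and (3.9) apply to the function $x\mapsto T(x-\mu_nu)$. This proves the first part.

For the last statement put $R(x)=u's(x)-\sum u_i\psi(x_i)$. Define $J$, $D$ and $H$ for the space $W$, whose leverages are at most $h_i$. Now $J'u=0$, and $\nabla R(\varepsilon)=(I-J')Du-D^0u$ again has the form (3.5). As in the proof of Theorem 2, $R(\varepsilon)=o_P(1)$.

Under (2.4) and $\|u\|_\infty\to0$, the laws of $\varepsilon-tu$ and $\varepsilon$ are contiguous [Hájek and Šidák (1967), Chapter VI]. So $R(\varepsilon-tu)=o_P(1)$ for fixed $t$, and

$$L'(\theta+t)=-\sum u_i\psi(\varepsilon_i-tu_i)+o_P(1)=-\sum u_i\psi(\varepsilon_i)+dt+o_P(1).$$

By monotonicity this is uniform for bounded $t$. Since $\hat\theta-\theta=O_P(1)$ and $L'(\hat\theta)=0$, integration gives (2.9). □

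PROOF OF THEOREM 5. Let $G$ be a symmetric law and $\Delta=d_2(F,G)$. Let $(\varepsilon_i,\varepsilon_i^*)$ be i.i.d. pairs with marginals $F$ and $G$ and with $E(\varepsilon_i-\varepsilon_i^*)^2=\Delta^2$. Both $T(\varepsilon)$ and $T(\varepsilon^*)$ have mean zero.

Fix all pairs except the $i$th. Let $g_i(x)$ be the value of $T(\varepsilon)-T(\varepsilon^*)$ when both $\varepsilon_i$ and $\varepsilon_i^*$ are replaced by $x$. By (3.6),

$$|T(\varepsilon)-T(\varepsilon^*)-g_i(\varepsilon_i)|\le(K/a)|\varepsilon_i-\varepsilon_i^*|,$$

$$|g_i'(\varepsilon_i)|\le|\partial_iT(\varepsilon)-\partial_iT(\varepsilon^*)|+(K/a)|\varepsilon_i-\varepsilon_i^*|.$$

Write $\operatorname{Var}_i$ for the variance given the other pairs. The inequality of Efron and Stein (1981) and (3.6) give

$$\begin{aligned}E\big(T(\varepsilon)-T(\varepsilon^*)\big)^2&\le2K^2n\Delta^2/a^2+2\sum E\operatorname{Var}_ig_i(\varepsilon_i),\\ \sum Eg_i'(\varepsilon_i)^2&\le4K^2n\Delta^2/a^2.\end{aligned}\tag{3.12}$$

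Apply (2.3) to $g_i$, and use the Lipschitz bound for $B$. This gives

$$E\big(T(\varepsilon)-T(\varepsilon^*)\big)^2+E\big(B(\varepsilon)-B(\varepsilon^*)\big)^2\le Cn\Delta^2/a^2.\tag{3.13}$$

No smoothness of $G$ has been used.

Now let $G=G_n$ with $\sqrt n\Delta/a\to0$. By (3.7) and (3.13), the argument for (3.10) shows that the zero of $t\mapsto T(\varepsilon^*-tu)$ is also $T(\varepsilon)/b_n+o_P(1)$. For $G=\hat F$ this zero is $\tilde\theta^*-\hat\theta$. Passing to almost surely convergent subsequences proves (2.11).

It remains to construct $\hat F$. Put $Q=I-H$, $\hat\varepsilon=QY=Q\varepsilon$ and $\hat m_k=n^{-1}\sum\hat\varepsilon_i^{2k}$. Let $\chi_j$ be the cumulants of $F$. The $j$th cumulant of $\hat\varepsilon_i$ is $\chi_j\sum_lQ_{il}^j$, and $\sum_l|Q_{il}|^j\le1$ for $j\ge2$. Hence

$$E\hat m_k=A_k\chi_{2k}+P_k(\chi_2,\dots,\chi_{2k-2}),\qquad A_k=\frac1n\sum_{i,l}Q_{il}^{2k}\ge(1-p/n)^{2k}.$$

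Here $P_k$ is a polynomial whose coefficients are known and bounded in $n$. The bound on $A_k$ is Jensen's inequality for the diagonal terms. By the Poincaré inequality,

$$\operatorname{Var}\hat m_k\le4k^2C_Fn^{-2}\sum E\hat\varepsilon_i^{4k-2}=O(1/n).$$

Solving these equations recursively, with $\hat m_k$ in place of $E\hat m_k$, gives consistent estimates of all even cumulants. So we also have consistent estimates $\hat\nu_k$ of the moments $\int x^{2k}dF$.

Enumerate the symmetric laws with finitely many rational atoms and rational weights. Let $\hat F$ be the first one for which

$$\sum_k2^{-k}\min\Big(1,\Big|\int x^{2k}dG-\hat\nu_k\Big|\Big)$$

is within $1/n$ of its infimum over these laws. The infimum is at most the value at $G=F$, which is $o_P(1)$. So every moment of $\hat F$ converges in probability to the corresponding moment of $F$. Since $F$ has an exponential moment, it is determined by its moments. Thus $d_2(\hat F,F)\to0$ in probability. □

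PROOF OF THEOREM 6. We replace the two uses of (2.3), first in the limit law and then in the slope.

1. STEP: THE LIMIT LAW. Write $\operatorname{Var}g(\varepsilon_1)=\frac12E(g(\varepsilon_1)-g(\varepsilon_2))^2$, and split according to whether both errors lie in $[-M,M]$. On this interval $f$ is bounded below. Taking $M$ large, we find for each $\eta>0$ a constant $C_\eta$ with

$$\operatorname{Var}g(\varepsilon_1)\le C_\eta Eg'(\varepsilon_1)^2+\eta\sup|g'|^2.$$

Insert this into (3.12), using $|g_i'|\le2K/a$ and $a=\delta\sqrt n$. It follows that the left side of (3.13) tends to zero as $\Delta\to0$, uniformly in $n$.

Take for $G$ the law $F$ conditioned on $[-M,M]$. Its density is bounded above and below on this interval, so it satisfies a Poincaré inequality. Also $d_2(F,G)\to0$ as $M\to\infty$. Hence the boundedness of the variance and the normal limits in Lemma 3 carry over from $G$ to $F$, and so does $B(\varepsilon)=b_n+o_P(1)$.

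Given $\liminf b_n>0$, the proofs of (2.8) and (2.11) now apply unchanged.

2. STEP: THE SLOPE. By (3.8) it suffices to exclude that $\phi(au)=o(n)$ along a subsequence. Suppose that this happens, and put $r^\pm=r(\varepsilon\pm au)$. Since $\sum\rho(r_i^\pm)\le K\|\varepsilon\pm au\|_1$, there is a constant $A$ such that $\|r^\pm\|_1\le An$ with probability tending to one. Since $w'(r^+-r^-)=2a$, (2.10) gives a constant $c_1>0$ with

$$\|r^+-r^-\|_1\ge2c_1n.\tag{3.14}$$

Put $\eta=c_1\psi_\infty/24$. Let $\mathcal B_M$ be the set of integer vectors $b$ with $\|b\|_1\le An$ and at most $An/M$ nonzero entries. Counting supports, signs and values shows that $\limsup_nn^{-1}\log|\mathcal B_M|\to0$ as $M\to\infty$.

The function $\Phi$ is $K$-Lipschitz for $\|\cdot\|_1$. Truncate the errors at a fixed level, chosen so that the mean absolute change is less than $\eta/4K$. Apply the law of large numbers to the changes and the bounded differences inequality [McDiarmid (1989)] to the truncated errors. For $M$ large, a union bound shows that with probability tending to one

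$$|\Phi(\varepsilon\pm au-b)-E\Phi(\varepsilon\pm au-b)|\le\eta n\quad\text{for all }b\in\mathcal B_M.$$

Because $\phi\ge0$, on this event and for large $n$

$$\Phi(\varepsilon\pm au)-\Phi(\varepsilon\pm au-b)\le2\eta n+\phi(au)\le3\eta n.$$

Let $b_i$ be $r_i^\pm$ rounded toward zero if $|r_i^\pm|>M$, and $b_i=0$ otherwise. For $M$ large we have $\rho(x)-\rho(1)\ge\psi_\infty|x|/2$ when $|x|>M$. Hence

$$\sum|r_i^\pm|\,1\{|r_i^\pm|>M\}\le6\eta n/\psi_\infty=c_1n/4.$$

So the indices with $\max(|r_i^+|,|r_i^-|)>M$ contribute at most $c_1n$ to the left side of (3.14). Consequently at least $c_1n/4M$ indices satisfy $|r_i^\pm|\le M$ and $|r_i^+-r_i^-|\ge c_1/2$.

The vector $(r^++r^-)/2$ lies in $\varepsilon+W$. By strict convexity of $\rho$, with probability tending to one,

$$\Phi(\varepsilon+au)+\Phi(\varepsilon-au)-2\Phi(\varepsilon)\ge cn.$$

The left side is always nonnegative and has mean $2\phi(au)$. This is a contradiction. □

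PROOF OF THE STATEMENT AFTER (2.10). Let $z$ be the random regressor, and let $\operatorname{dist}_1$ denote distance in $\|\cdot\|_1$. By duality, the smallest $\|w\|_\infty$ equals

$$1/\operatorname{dist}_1(u,W)\le\|z\|/\operatorname{dist}_1(z,W).$$

For some $A$ we have $\|z\|\le A\sqrt n$ with probability tending to one. Suppose that also $\operatorname{dist}_1(z,W)\le\eta n$, where $\eta<1$. Then $z$ lies within distance $2\eta n$ of one of at most $(3(A+1)/\eta)^p$ fixed points of $W$. Each of these balls has volume at most $(4e\eta)^n$, and therefore probability at most $(C\eta)^n$. If $\limsup p/n<1$ and $\eta$ is small, the total probability tends to zero. □

## REFERENCES

AIZENMAN, M. and WEHR, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* **130** 489–528.

ANSCOMBE, F. J. (1961). Examination of residuals. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 1–36.

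BELLEC, P. C., SHEN, Y. and ZHANG, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. *Electron. J. Statist.* **16** 5591–5622.

BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

BICKEL, P. J. and FREEDMAN, D. A. (1983). Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann* 28–48. Wadsworth, Belmont, Calif.

BOBKOV, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27** 1903–1921.

CHATTERJEE, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

DENG, Y., WANG, Y., GU, Y., WANG, Y. and ZENG, D. (2025). Debiased inference for high-dimensional regression models based on profile M-estimation. arXiv:2512.12003.

DONOHO, D. and MONTANARI, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166** 935–969.

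EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Nat. Acad. Sci. U.S.A.* **110** 14557–14562.

EL KAROUI, N. and PURDOM, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5) 1–66.

HÁJEK, J. and ŠIDÁK, Z. (1967). *Theory of Rank Tests.* Academic, New York.

HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic, New York.

HUBER, P. J. (1968). Robust confidence limits. *Z. Wahrsch. verw. Gebiete* **10** 269–278.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

HUBER, P. J. (1981). *Robust Statistics.* Wiley, New York.

LEDOUX, M. (2001). *The Concentration of Measure Phenomenon.* Amer. Math. Soc., Providence, R.I.

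LEI, L. and BICKEL, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108** 397–412. With appendix at arXiv:1907.06133.

LEI, L., BICKEL, P. J. and EL KAROUI, N. (2018). Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probab. Theory Related Fields* **172** 983–1079.

LOUART, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

MURPHY, S. A. and VAN DER VAART, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* **95** 449–465.

POLLARD, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

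PORTNOY, S. (1985). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. II. Normal approximation. *Ann. Statist.* **13** 1403–1417.

WEN, K., WANG, T. and WANG, Y. (2022). Residual permutation test for high-dimensional regression coefficient testing. arXiv:2211.16182.

YOHAI, V. J. and MARONNA, R. A. (1979). Asymptotic behavior of M-estimators for the linear model. *Ann. Statist.* **7** 258–268.
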